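# When Can NEXT Keep Its Curvature? Sharp Thresholds for Network-Independent Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEXT algorithm lets each agent of a network choose its own convex surrogate. On strongly convex problems, a common linearization is known to admit a step-size that works on every undirected network with positive semidefinite weights. We ask whether this property survives when the agents keep the curvature of their own costs. For quadratic costs we find the exact threshold. A network-independent step-size exists if the local Hessians agree within a factor smaller than $\kappa^\star=51.669\ldots$, an explicit algebraic number. Beyond $\kappa^\star$, every sufficiently small step-size fails on some ring, and the safe range shrinks in proportion to the spectral gap. For nonquadratic costs with condition number $\kappa$, and arbitrary time-varying surrogates, we show that the tolerable mismatch among the surrogates has exact order $\kappa^{-1/4}$.

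**Index Terms:** Distributed optimization, gradient tracking, network-independent step-size, successive convex approximation.

## I. Introduction

A basic task in multi-agent systems is to solve

$$\min_{x\in\mathbb R^m}\;F(x)\triangleq\sum_{i=1}^I f_i(x),\tag{1}$$

where agent $i$ knows only $f_i$ and talks only to its neighbors. The NEXT algorithm of Di Lorenzo and Scutari [1] combines two ingredients. Each agent tracks the gradient of $F$ by dynamic consensus, and each agent minimizes a private convex model, or *surrogate*, of its cost. When $f_i$ is convex, [1] proposes $f_i$ itself or its second order expansion as alternatives to linearization.

With private surrogates, the agents descend in different metrics but average in a common one. The vanishing step-sizes of [1] hide any conflict between the two operations. This paper asks how different the metrics may be before a constant step-size has to depend on the network.

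**Related works:** Gradient tracking was introduced in [1] and [2]. The linear convergence proofs in [3], [4] use step-sizes that shrink with the spectral gap $\delta$. Network-independent step-sizes were obtained for NIDS [5], whose mixing rule is adapted to the agents' scalar steps. They were later obtained for gradient tracking with a *common* linearization [6], [7].

For private surrogates, the guarantees we know of depend on the network. This holds for SONATA [8], Network-DANE [9], and Network-GIANT [10], which need a small step-size, a well connected graph, or repeated mixing. The recent analysis [11] of a Network-GIANT variant requires a step-size of order $\delta^2\kappa^{-7/2}$. For uncoordinated scalar steps, [12] tolerates a relative mismatch of order $\delta/\kappa$. Scalar quadratics with heterogeneous curvature are treated in [13], through a network-dependent certificate for a common step-size. These conditions are sufficient only. They do not tell whether private surrogates really force a dependence on $\delta$.

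**Contribution:** We show that they do, and we determine when.

i) For quadratic costs used as their own surrogates, the transition occurs at a universal constant $\kappa^\star$ (Theorem 3). It involves only the similarity of the Hessians, and not their conditioning.

ii) For general costs and surrogates, we prove global linear convergence with explicit network-independent step-sizes (Theorem 4). The tolerated mismatch has order $\kappa^{-1/4}$, and this order is optimal (Theorem 5).

iii) Convergence is not monotone in the step-size. Reducing the step-size, or strengthening a link, can make NEXT diverge (Proposition 2).

The three theorems also hold for SONATA. The proof of i) uses the $2\times2$ compression that underlies the quadratic numerical range [14]. The proof of ii) uses Zames–Falb multipliers [15] and the homotopy method of [16]. See [17] for such tools in optimization.

Section II presents the threshold, and Section III treats general surrogates. Section IV applies the results to the surrogates proposed in [1], and Section V concludes. Proofs are in the Appendix.

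## II. A Threshold for Exact Surrogates

Let $\tilde f_i(\bullet;z)$ be the surrogate of agent $i$ at the point $z$. It may change from one iteration to the next.

**Assumption A [On costs and surrogates]:** There are a matrix $M\succ0$ and constants $0<\mu\le L$ and $0<\tilde\mu\le\tilde L$ such that:

**(A1)** each $f_i$ is $C^2$, with $\mu M\preceq\nabla^2f_i\preceq LM$;

**(A2)** each $\tilde f_i(\bullet;z)$ is $C^2$, with $\nabla\tilde f_i(z;z)=\nabla f_i(z)$ and $\tilde\mu M\preceq\nabla^2\tilde f_i(\bullet;z)\preceq\tilde LM$.

We call $\kappa\triangleq L/\mu$ the *spread* of the costs. If $M$ is the identity $\mathbf I$, it is the usual condition number. Since $M$ is arbitrary, and the algorithm need not know it, ill-conditioned but similar costs have a small spread.

**Assumption B [On the network]:** The weight matrix $W$ is fixed, symmetric, doubly stochastic, and positive semidefinite. Its spectral gap $\delta\triangleq1-\lambda_2(W)$ is positive.

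**On the algorithm:** Agent $i$ holds an estimate $\mathbf x_i[n]$ and a tracker $\mathbf y_i[n]$. It computes

$$\tilde{\mathbf x}_i[n]=\arg\min_x\;\tilde f_i(x;\mathbf x_i[n])+\big(I\,\mathbf y_i[n]-\nabla f_i(\mathbf x_i[n])\big)^Tx,$$

moves a fraction $\alpha$ of the way to this point, and averages with its neighbors. The optimality condition gives $\tilde{\mathbf x}_i[n]-\mathbf x_i[n]=-I\,P_i[n]\mathbf y_i[n]$, where $P_i[n]^{-1}$ is the mean of $\nabla^2\tilde f_i$ along the segment.

We call $\gamma\triangleq I\alpha$ the step-size. Stack the agents' vectors, write $W$ also for $W\otimes\mathbf I_m$, and set $P[n]=\operatorname{diag}(P_i[n])$ and $f(\mathbf x)=\sum_if_i(\mathbf x_i)$. The algorithm reads

$$\begin{aligned}\mathbf x[n+1]&=W\big(\mathbf x[n]-\gamma P[n]\mathbf y[n]\big),\\ \mathbf y[n+1]&=W\mathbf y[n]+V\big(\nabla f(\mathbf x[n+1])-\nabla f(\mathbf x[n])\big),\end{aligned}\tag{2}$$

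with $\mathbf y[0]=\nabla f(\mathbf x[0])$. NEXT has $V=\mathbf I$, and SONATA has $V=W$.

In this section the costs are $f_i(x)=\frac12x^TH_ix+\mathbf b_i^Tx$ and the surrogates are *exact*: $\tilde f_i=f_i$. Thus $P[n]=H^{-1}$, where $H=\operatorname{diag}(H_i)$.

**Definition 1.** A step-size is *$(\kappa,\delta)$-safe* if (2) with exact surrogates converges to the solution of (1) for all $I\ge2$ and $m\ge1$, all quadratic costs of spread at most $\kappa$, all networks with gap at least $\delta$, and all $\mathbf x[0]$. Let $\Gamma(\kappa,\delta)$ be the supremum of those $\bar\gamma$ for which every $\gamma\in(0,\bar\gamma]$ is safe.

### A. The mechanism: two agents

Suppose that one agent has a stiff cost and the other a flat one. Consensus moves the stiff agent, and its gradient changes by a large amount. The tracker carries this change to the flat agent. That agent divides by its small curvature and overshoots. The resulting feedback loop can be analyzed exactly.

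**Proposition 2.** Let $I=2$, $m=1$, $H_2/H_1=\kappa$, $w=1-\delta$, and $0<\gamma\le1$. NEXT converges for all linear terms and initial points if and only if

$$\gamma\,\delta^2\,\frac{(\kappa-1)^2}{4\kappa}<(1-w^2+\gamma w)\Big[\big(1-(1-\gamma)w\big)^2+\gamma^2(1-\gamma)w\Big].\tag{3}$$

**Proof.** See Appendix A. ∎

For example, take $\kappa=100$ and $\delta=0.02$. Then NEXT converges for $\gamma=1$, $0.1$, and $0.001$, but not for $\gamma=0.01$. With $\gamma=0.01$, weakening the link to $\delta=0.002$ restores convergence. The failure occurs when optimization and consensus run at comparable speeds.

### B. The threshold

Large networks have many consensus speeds, and their Hessians need not commute. A universal amount of heterogeneity is nevertheless harmless. Define

$$\psi(v)\triangleq\frac{1+(1+v)\sqrt{1+v^2}}{v},\qquad c^\star\triangleq\min_{v>0}\psi(v),\qquad \kappa^\star\triangleq\Big(c^\star+\sqrt{(c^\star)^2-1}\Big)^2.\tag{4}$$

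The derivative $\psi'(v)$ has the sign of $v^4-2v-1$. The minimizer is therefore the positive root $v^\star=1.3953\ldots$ of this polynomial. It gives $c^\star=3.6636\ldots$ and $\kappa^\star=51.669\ldots$

By *the ring* we mean the cycle on $I$ agents with weights $(\frac14,\frac12,\frac14)$. Its gap is $\delta_I=\sin^2(\pi/I)$.

**Theorem 3.** The following hold for both NEXT and SONATA.

(a) [below the threshold]: If $\kappa<\kappa^\star$, there is $\gamma_0(\kappa)>0$ such that every $\gamma\le\gamma_0(\kappa)$ is $(\kappa,\delta)$-safe for every $\delta$. Convergence is linear.

(b) [above the threshold]: If $\kappa>\kappa^\star$, there are $0<a_1<a_2$ with the following property. For every large even $I$ there are Hessians $H_i\in\mathbb R^{6\times6}$ of spread at most $\kappa$ such that, on the ring, $\{\mathbf x[n]\}$ is unbounded for every $\gamma\in[a_1\delta_I,a_2\delta_I]$, every $\mathbf x[0]$, and almost every choice of the linear terms.

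(c) [the safe range]: For all $\kappa$ and $\delta$, we have $\Gamma(\kappa,\delta)\ge\delta/(3\kappa)$.

**Proof.** See Appendices B and C. ∎

Since $\delta_{I+2}/\delta_I\to1$, the intervals in (b) cover all sufficiently small step-sizes. Moreover, (b) and (c) give $\Gamma(\kappa,\delta)=\Theta(\delta)$ as $\delta\to0$, for each $\kappa>\kappa^\star$. The safe range thus drops from order $1$ to order $\delta$ at $\kappa^\star$.

The theorem also describes nonquadratic costs near the solution $x^\star$. With exact or Newton surrogates, the linearization of (2) at $(\mathbf 1\otimes x^\star,\mathbf 0)$ is the quadratic recursion with $H_i=\nabla^2f_i(x^\star)$. Part (a) therefore gives local linear convergence whenever these matrices have spread below $\kappa^\star$.

## III. General Surrogates and Nonquadratic Costs

We now allow any costs and surrogates that satisfy Assumption A. Let

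$$q\triangleq\frac{L-\mu}{L+\mu},\qquad\tilde q\triangleq\frac{\tilde L-\tilde\mu}{\tilde L+\tilde\mu}.$$

We call $\tilde q$ the *mismatch* of the surrogates. A common linearization has $\tilde q=0$, with $M=\mathbf I$.

**Theorem 4.** Under Assumptions A and B, suppose that either

$$\text{(a)}\quad q^2+\tilde q^2<1\quad\text{and}\quad0<\gamma\le(1-q^2-\tilde q^2)\,\frac{(\mu+L)(\tilde\mu+\tilde L)}{24\,\mu L},$$

or

$$\text{(b)}\quad\tilde q<\frac{\kappa^{-1/4}}{24}\quad\text{and}\quad0<\gamma\le\frac{\tilde\mu}{16L}.$$

Then, for both NEXT and SONATA and from any initial point, every $\mathbf x_i[n]$ converges linearly to $x^\star$.

**Proof.** See Appendix D. ∎

The step-sizes do not depend on the network, although the rate does. The inequality $q^2+\tilde q^2<1$ is also Strang's condition for the symmetrized product of two positive definite matrices to be positive definite [18]. It allows a mismatch up to $2\sqrt\kappa/(1+\kappa)$, which is the better bound for moderate $\kappa$. Part (b) has the optimal order for large $\kappa$, as the next result shows.

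**Theorem 5.** Let $(41/\kappa)^{1/4}\le\tilde q<1$. Then the divergence statement of Theorem 3(b) holds for suitable quadratic costs of spread at most $\kappa$ and quadratic surrogates of mismatch $\tilde q$, with $M=\mathbf I$.

**Proof.** See Appendix C. ∎

In particular, no positive mismatch is harmless for all strongly convex problems.

## IV. Applications to the Choice of Surrogates

We apply the results to three choices proposed in [1, Sec. II.C].

- **Exact and Newton surrogates.** Here $\tilde q=q$. Theorem 4(a) gives global convergence on every network when $\kappa<3+2\sqrt2$ and $\gamma\le(1-2q^2)/(6(1-q^2))$. For quadratic costs, Theorem 3 extends the range of $\kappa$ to $\kappa^\star$.

- **Linearization with private proximal weights $\tau_i$.** This is gradient tracking with uncoordinated steps $\gamma/\tau_i$, and $\tilde q=(\tau_{\max}-\tau_{\min})/(\tau_{\max}+\tau_{\min})$. Under Assumptions A and B, the tolerance of order $\delta/\kappa$ in [12] improves to order $\kappa^{-1/4}$. The weights may also vary in time. Theorem 5 uses matrix-valued surrogates, so it does not show optimality within this subclass.

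- **Own cost plus a proximal term $\frac\tau2\|x-\mathbf x_i[n]\|^2$.** With $M=\mathbf I$, the mismatch is $(L-\mu)/(L+\mu+2\tau)$. By Theorem 4(b), any $\tau\ge12L\kappa^{1/4}$ restores a network-independent step-size, whatever the value of $\kappa$.

## V. Conclusions

Private surrogates are compatible with a network-independent step-size only up to a limit. We found this limit exactly for quadratic costs with exact surrogates, and up to a constant factor for arbitrary surrogates.

Some questions remain open. We do not decide the case $\kappa=\kappa^\star$, and our $\gamma_0(\kappa)$ is explicit only for $\kappa<3+2\sqrt2$. For global convergence with exact surrogates on nonquadratic costs, we only locate the threshold in $[3+2\sqrt2,\kappa^\star]$. Our positive results do not cover constraints, regularizers, or time-varying graphs.

## Appendix

### A. Notation and preliminary results

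**Normalization:** The substitution $x\mapsto M^{1/2}(x-x^\star)$, $y\mapsto M^{-1/2}y$ preserves the form of (2). We therefore take $M=\mathbf I$ and $x^\star=0$. For $c_1,c_2>0$, the recursion is also unchanged if $(f,\mathbf y,P,\gamma)$ is replaced by $(f/c_1,\mathbf y/c_1,P/c_2,c_1c_2\gamma)$.

For exact surrogates on quadratics, we may thus assume

$$k^{-1}\mathbf I\preceq H\preceq k\mathbf I,\qquad k\triangleq\sqrt\kappa,\qquad c\triangleq\tfrac12(k+k^{-1}).\tag{5}$$

Note that $\kappa<\kappa^\star$ if and only if $c<c^\star$.

**The state:** Let $J$ be the orthogonal projection onto consensual vectors, and let $J_\perp=\mathbf I-J$. Set

$$\mathbf r=\nabla f(\mathbf x)-\nabla f(\mathbf 0),\qquad\mathbf u=P\mathbf y,\qquad\mathbf v=\mathbf y-V\mathbf r.$$

Then $J\mathbf v[0]=0$, and (2) becomes

$$\mathbf x^+=W\big(\mathbf x-\gamma P(\mathbf v+V\mathbf r)\big),\qquad\mathbf v^+=W\mathbf v+(W-\mathbf I)V\mathbf r.\tag{6}$$

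The state $\mathbf e=(\mathbf x,\mathbf v)$ lies in $\mathcal S=\mathbb R^{mI}\times\ker J$. Every state in $\mathcal S$ arises from some initial point and some linear terms.

For quadratic costs and constant $P$, an eigenvector with eigenvalue $\zeta$ satisfies

$$(\zeta-W)\mathbf x=-\gamma WP\mathbf y,\qquad(\zeta-W)\mathbf y=(\zeta-1)VH\mathbf x.\tag{7}$$

**On the unit circle:** Let $\jmath=\sqrt{-1}$. For $\zeta=e^{\jmath\omega}$ with $\omega\in(0,\pi]$, put $\sigma=|\zeta-1|$. For $w\in[0,1]$ we have $|\zeta-w|^2=(1-w)^2+w\sigma^2$. Hence

$$|\zeta-w|\ge1-w,\qquad|\zeta-w|\ge\tfrac{1+w}2\,\sigma,\qquad\omega\le\tfrac\pi2\sigma.\tag{8}$$

We write $V(w)\in\{1,w\}$ for the eigenvalue of $V$ that corresponds to the eigenvalue $w$ of $W$.

**The reference instance:** Let $H=P=\mathbf I$ and $0<\gamma\le1$. The eigenvalues of (6) are $1-\gamma$ and, for each eigenvalue $w<1$ of $W$, the roots of

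$$(\zeta-w)^2+\gamma wV(w)(\zeta-1).$$

This quadratic is positive at $\pm1$, and its constant term has modulus less than one. So all eigenvalues lie in the open unit disk.

**Lemma 6.** Fix $W$ and $0<\gamma\le1$. Suppose that (7), with $P=H^{-1}$, has only the zero solution for every block diagonal $H$ satisfying (5) and every $\omega\in(0,\pi]$. Then (6) has spectral radius less than one for every such $H$.

**Proof.** First let $\zeta=1$. By (7), $\mathbf y$ is consensual and $JP\mathbf y=0$, so $\mathbf y=0$. Then $\mathbf x$ is consensual, and $J\mathbf v=0$ gives $JH\mathbf x=0$, so $\mathbf x=0$.

By conjugation, no eigenvalue lies anywhere on the unit circle. This remains true along the path $(1-t)\mathbf I+tH$, $t\in[0,1]$, which starts at the reference instance. Continuity of the eigenvalues completes the proof. ∎

**Proof of Proposition 2.** In the eigenbasis of $W$, we have $H^{\pm1}=\begin{pmatrix}c&\pm h\\\pm h&c\end{pmatrix}$ with $h^2=c^2-1=(\kappa-1)^2/(4\kappa)$. The determinant of (7) is $\zeta-1$ times the characteristic polynomial on $\mathcal S$, which is

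$$\Pi(\zeta)=(\zeta-1+\gamma)\big[(\zeta-w)^2+\gamma w(\zeta-1)\big]+\gamma h^2\delta^2\zeta.$$

Write $\Pi=\zeta^3+p_2\zeta^2+p_1\zeta+p_0$. By Jury's criterion, its roots lie in the open unit disk if and only if $\Pi(1)>0>\Pi(-1)$ and $|p_1-p_0p_2|<1-p_0^2$.

These conditions hold at $h=0$, which is the reference instance. The parameter $h$ only adds $\gamma h^2\delta^2$ to $p_1$. Hence the only condition that can fail is $1-p_0^2-p_1+p_0p_2>0$. The left side equals $\prod_{i<l}(1-\zeta_i\zeta_l)$, taken over the roots. At $h=0$ this product is the right side of (3). ∎

### B. Proof of Theorem 3(a) and (c)

The constant $c^\star$ comes from the following scalar fact.

**Lemma 7.** Let $1\le p,r<c^\star$ and $\rho,\lambda_1,\lambda_2\ge0$. Put $z_l=(1+\jmath)(\lambda_l+\jmath\rho)$ for $l=1,2$. Then $(p-z_1)(r+z_2)$ does not belong to the real interval

$$\big[\,0,\ \min\{(p+1)(r-1),\,(p-1)(r+1)\}\,\big].$$

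**Proof.** Suppose that the product equals a number $g^2$ in this interval. Put $u=2\rho$ and $\beta_l=\lambda_l+\rho\ge u/2$. Then

$$p-\bar z_1=(p+u-\beta_1)+\jmath\beta_1,\qquad r+z_2=(r-u+\beta_2)+\jmath\beta_2.$$

Both numbers are nonzero, so they have the same argument. If they were real, we would have $z_1=z_2=0$ and $g^2=pr$, which is excluded. Hence they equal $\beta_1(t+\jmath)$ and $\beta_2(t+\jmath)$ for some real $t$, with $\beta_1,\beta_2>0$. Thus

$$p+u=\beta_1(t+1),\qquad r-u=\beta_2(t-1),\qquad g^2=\beta_1\beta_2(t^2+1).$$

In particular, $t>-1$ and $2\beta_1\beta_2=g^2-(p+u)(r-u)$. The two bounds on $g^2$ now give

$$2\beta_1\beta_2\le(u-1)(u+1+p-r),\qquad2\beta_1\beta_2\le(u+1)(u-1+p-r).\tag{9}$$

The second inequality implies $u+1+p-r>0$. The first then implies $u>1$.

*Case $t<1$.* Here $r<u$. Also $r\le\beta_2(t+1)$, because $u\le2\beta_2$. Therefore

$$g^2\ge\tfrac12\beta_1\beta_2(t+1)^2\ge\tfrac12(p+u)r>\tfrac12(p+r)r>(p+1)(r-1).$$

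The last step holds because $r^2-(p+2)r+2p+2$ has discriminant $p^2-4p-4$, which is negative for $1\le p\le4$. This is a contradiction.

*Case $t\ge1$.* Here $r\ge u(t+1)/2$. Hence $\beta_1\ge u(p+u)/(2r)$ and $2\beta_1\beta_2\ge u^2(p+u)/(2r)$. By (9),

$$u^2(p+u)\le2(u-1)\,r\,(u+1+p-r)\le\tfrac12(u-1)(u+1+p)^2.$$

With $v=u-1>0$, this says that $\Phi(p,v)\ge0$, where

$$\begin{aligned}\Phi(p,v)&\triangleq v(p+v+2)^2-2(v+1)^2(p+v+1)\\&=vp^2-2p-(v^3+2v^2+2v+2).\end{aligned}\tag{10}$$

The only positive root of $\Phi(\bullet,v)$ is $\psi(v)$. So $p\ge\psi(v)\ge c^\star$, a contradiction. ∎

**Lemma 8.** For $c<c^\star$ there is $\varepsilon_0(c)>0$ with the following property. In any dimension, let $H$ be symmetric and satisfy (5). Let $D=(1+\jmath)(\Lambda+\jmath\rho\mathbf I)$, with $\Lambda\succeq0$ and $\rho\ge0$. Put

$$\mathcal D=\begin{pmatrix}D&0\\0&D\end{pmatrix},\qquad\mathcal N=\begin{pmatrix}0&H^{-1}\\H&0\end{pmatrix}.$$

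Then $\|(\mathcal D-\mathcal N)\mathbf z\|\ge\varepsilon_0\|\mathbf z\|$ for every complex vector $\mathbf z$.

**Proof.** Let $C=\frac12(H+H^{-1})$ and $S=\frac12(H-H^{-1})$. Passing to the normalized sum and difference of the two components turns $\mathcal D-\mathcal N$ into

$$\begin{pmatrix}D-C&-S\\S&D+C\end{pmatrix}.$$

In these coordinates write $\mathbf z=(t_1e_1,t_2e_2)$, with unit vectors $e_1,e_2$. The compression of the operator to the span of $(e_1,0)$ and $(0,e_2)$ is

$$G=\begin{pmatrix}z_1-p&-g\\\bar g&z_2+r\end{pmatrix},\qquad z_l=e_l^*De_l,\quad p=e_1^*Ce_1,\quad r=e_2^*Ce_2,\quad g=e_1^*Se_2.$$

It suffices to bound the smallest singular value of $G$ from below.

We have $p,r\in[1,c]$. With $T_\pm=(H^{1/2}\pm H^{-1/2})/\sqrt2$, we have $S=T_+T_-=T_-T_+$ and $T_\pm^2=C\pm\mathbf I$. Cauchy–Schwarz therefore gives

$$|g|^2\le\min\{(p+1)(r-1),\,(p-1)(r+1)\}.$$

By Lemma 7, $\det G\ne0$ on the whole closed set of parameters $(p,r,g,\rho,\lambda_1,\lambda_2)$ defined by these constraints. This set depends only on $c$.

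It remains to handle large parameters. Since $|\operatorname{Re}z_l|\le\operatorname{Im}z_l$, both diagonal entries of $G$ have modulus at least $1/\sqrt2$. If $d$ is the larger modulus, the smallest singular value is

$$\frac{|\det G|}{\|G\|}\ge\frac{d/\sqrt2-c^2}{d+c}.$$

This exceeds $1/2$ for large $d$. The remaining parameters form a compact set, on which the smallest singular value has a positive minimum. ∎

**Point (a):** Let $(\mathbf x,\mathbf y)\ne0$ solve (7) with $\zeta=e^{\jmath\omega}$. Put $\xi=\sqrt{\gamma\omega}\,e^{-\jmath\pi/4}$ and $\mathbf y'=-\gamma\mathbf y/\xi$. Then

$$\mathbf x=\xi(\zeta-W)^{-1}WH^{-1}\mathbf y',\qquad\mathbf y'=\xi\,\frac{\zeta-1}{\jmath\omega}\,(\zeta-W)^{-1}VH\mathbf x.$$

The matrix $D=(\jmath\omega+1-W)/\xi$ has the form required in Lemma 8.

We compare the two multipliers with $D^{-1}$. For $w\in[0,1]$, let $s=\jmath\omega+1-w$, and let $\theta$ be either $w$ or $V(w)(\zeta-1)/(\jmath\omega)$. Then

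$$|\theta-1|\le2|s|,\qquad|\zeta-w-s|\le\tfrac12|s|^2,\qquad|s|\le(\pi+1)|\zeta-w|,$$

where the last bound uses (8). Hence

$$\Big|\frac{\xi\theta}{\zeta-w}-\frac\xi s\Big|\le\tfrac52(\pi+1)\sqrt{\pi\gamma}\le20\sqrt\gamma.$$

So $\mathbf z=(\mathbf x,\mathbf y')$ and $\mathbf z'=\mathcal D^{-1}\mathcal N\mathbf z$ satisfy $\|\mathbf z-\mathbf z'\|\le20k\sqrt\gamma\,\|\mathbf z\|$. Since $(\mathcal D-\mathcal N)\mathbf z'=\mathcal N(\mathbf z-\mathbf z')$, Lemma 8 yields

$$\varepsilon_0\,(1-20k\sqrt\gamma)\le20k^2\sqrt\gamma.$$

This fails for all $\gamma\le\gamma_0$, where $\gamma_0\in(0,1]$ depends only on $\kappa$. Lemma 6 completes the proof. ∎

**Point (c):** Let $\gamma\le\delta/(3\kappa)$, let $(\mathbf x,\mathbf y)$ solve (7) with $\zeta=e^{\jmath\omega}$, and put $\mathbf u=H^{-1}\mathbf y$. By (8),

$$\sigma\|\mathbf x\|\le\gamma\|\mathbf u\|,\qquad\|J_\perp\mathbf x\|\le\frac\gamma\delta\|\mathbf u\|,\qquad\|J_\perp\mathbf y\|\le\frac{k\gamma}\delta\|\mathbf u\|.$$

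Moreover, $\mathbf y=JHJ\mathbf x+JHJ_\perp\mathbf x+J_\perp\mathbf y$ and $J\mathbf x=-\gamma J\mathbf u/(\zeta-1)$. Since $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, we get

$$k^{-1}\|\mathbf u\|^2\le\mathbf u^*\mathbf y\le k\gamma\Big(\frac12+\frac2\delta\Big)\|\mathbf u\|^2\le\frac5{6k}\|\mathbf u\|^2.$$

So $\mathbf u=0$, and hence $\mathbf x=\mathbf y=0$. Lemma 6 applies. ∎

### C. Proof of Theorems 3(b) and 5

**Lemma 9.** Let $H_0,P_0\in\mathbb R^{3\times3}$ be positive definite, with leading $2\times2$ blocks $\hat H,\hat P$. Put

$$A=\hat P_{11}\hat H_{11},\qquad B=(\hat P\hat H)_{11},\qquad T=\operatorname{tr}(\hat P\hat H),\qquad\Delta=\det(\hat P\hat H).$$

Suppose that, for some $a>0$,

$$aA>(2+aT)(1+2aB+a^2\Delta).\tag{11}$$

Then the divergence statement of Theorem 3(b) holds, with each pair $(H_i,P_i)$ orthogonally similar to $(H_0\otimes\mathbf I_2,P_0\otimes\mathbf I_2)$.

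**Proof.** Let $O_i=\operatorname{diag}\big(\mathbf I_2,\operatorname{Rot}(2\pi i/I),(-1)^i\mathbf I_2\big)$, where $\operatorname{Rot}$ denotes a plane rotation. Set $H_i=O_i(H_0\otimes\mathbf I_2)O_i^T$ and $P_i=O_i(P_0\otimes\mathbf I_2)O_i^T$.

The vectors $(O_i\mathbf z)_{i=1}^I$, with $\mathbf z\in\mathbb C^6$, form a subspace that is invariant under $H$, $P$, and $W$. On it, $W$ acts as $\operatorname{diag}(1,1-\delta,0)\otimes\mathbf I_2$, where $\delta=\delta_I$. It therefore suffices to solve (7) with the $3\times3$ matrices $H_0$, $P_0$, and $\operatorname{diag}(1,1-\delta,0)$.

Put $\gamma=a\delta$ and $\zeta=1+\delta s$, and divide the first two rows of each equation by $\delta$. The determinant of the resulting system is a polynomial in $(s,a,\delta)$. At $\delta=0$, the third rows give $x_3=y_3=0$. The other rows become

$$\operatorname{diag}(s,s+1)\,x=-a\hat Py,\qquad\operatorname{diag}(s,s+1)\,y=s\hat Hx.$$

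Their determinant is $s\,\Pi(s)$, where

$$\Pi(s)=s^3+(2+aT)s^2+(1+2aB+a^2\Delta)s+aA.$$

Condition (11) says that $\Pi(-2-aT)>0$. So $\Pi$ has a real root smaller than $-2-aT$, which is the sum of all three roots. Another root must have positive real part.

By Rouché's theorem, such a root persists for all small $\delta$ and all $a$ in a fixed interval $[a_1,a_2]$. It gives an eigenvalue with $|\zeta|>1$.

Recursion (2) is linear in $(\mathbf x,\mathbf y)$, and the linear terms $\mathbf b$ enter only through $\mathbf y[0]=H\mathbf x[0]+\mathbf b$. Let $(\phi_1,\phi_2)$ be a left eigenvector for $\zeta$. Then $\phi_2\ne0$, since otherwise $\zeta$ would be an eigenvalue of $W$. Hence $\phi_1^T\mathbf x[0]+\phi_2^T\mathbf y[0]\ne0$ for almost every $\mathbf b$, and $(\mathbf x[n],\mathbf y[n])$ is unbounded.

Finally, if $\mathbf x[n]$ were bounded, then $J\mathbf y[n]=J\nabla f(\mathbf x[n])$ would be bounded. So would $J_\perp\mathbf y[n]$, because $\|WJ_\perp\|<1$. Hence $\mathbf x[n]$ is unbounded. ∎

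**Proof of Theorem 3(b).** Let $c>c^\star$. Put

$$u=1+v^\star,\qquad r=\tfrac12(u+1+c),\qquad d=c-r.$$

Since $c^\star>u+1$, we have $1<r<c$. Note also that $u+1+d=r$.

Choose $\varphi$ with $\cos^2\varphi=(r-1)/(c-1)$. Let $H_0$ be the matrix of $\operatorname{diag}(k,k^{-1},1)$ in an orthonormal basis whose first two vectors are

$$\Big(\frac{\cos\varphi}{\sqrt2},\frac{\cos\varphi}{\sqrt2},\sin\varphi\Big),\qquad\Big(\frac1{\sqrt2},-\frac1{\sqrt2},0\Big),$$

and let $P_0=H_0^{-1}$. Then

$$\hat H=\begin{pmatrix}r&g\\g&c\end{pmatrix},\qquad\hat P=\begin{pmatrix}r&-g\\-g&c\end{pmatrix},\qquad g^2=(c+1)(r-1).$$

Thus $A=r^2$, $B=1+d-rd$, $T=d^2+2d+2$, and $\Delta=(1+d)^2$.

Let $\eta=u+d$. Then $\eta^2-T=u^2-2+2d(u-1)>0$, and we take $a=2/(\eta^2-T)$. This choice gives $2+aT=a\eta^2$ and $1+a(1+d)=\frac a2(\eta^2-d^2)$. The left side of (11) minus its right side therefore factors as

$$a\Big(r-\frac a2\,\eta u^2\Big)\Big(r+\frac a2\,\eta(\eta+d)^2\Big).$$

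Its sign is that of

$$r(\eta^2-T)-\eta u^2=2(u-1)r^2-u^2(u+c)=\tfrac12\Phi(c,v^\star).$$

By (10), this is positive, since $c>\psi(v^\star)$. Lemma 9 applies. ∎

**Proof of Theorem 5.** Let $\epsilon=\tilde q$, $P_0=\operatorname{diag}(\hat P,1)$, and $H_0=\operatorname{diag}(\hat H,1)$, where

$$\hat P=\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix},\qquad\hat H=\begin{pmatrix}\epsilon^2/4+\epsilon^4/24&-\epsilon/2\\-\epsilon/2&1\end{pmatrix}.$$

Surrogates with Hessians $P_i^{-1}$ have mismatch $\epsilon$. Since $1$ lies between the eigenvalues of $\hat H$, the condition number of $H_0$ is at most

$$\frac{(\operatorname{tr}\hat H)^2}{\det\hat H}\le\frac{41}{\epsilon^4}\le\kappa.$$

For $a=4/\epsilon^2$ we find $1+2aB+a^2\Delta=-(1+\epsilon^2)/3<0$. Since $A,T>0$, condition (11) holds. ∎

### D. Proof of Theorem 4

Extend all sequences by zero to $n<0$, and write $\hat{\mathbf x}=\sum_n\mathbf x[n]\zeta^{-n}$. For geometrically decaying sequences, define

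$$Z=(X,R,U,Y)\triangleq(\sqrt\sigma\,\hat{\mathbf x},\sqrt\sigma\,\hat{\mathbf r},\hat{\mathbf u},\hat{\mathbf y}).$$

Integrals, and the $L^2$ norm $\|Z\|_2$, are taken over $\omega\in(0,\pi)$.

**Three integral facts:**

**(I1)** Suppose that a real linear combination of $\|y\|^2$, $\|u\|^2$, and $y^Tu$ is nonpositive whenever $u=Py$ with $P$ admissible. By Parseval's identity, the same combination of $\|Y\|^2$, $\|U\|^2$, and $\operatorname{Re}Y^*U$ has nonpositive integral.

**(I2)** The analogous statement holds for $(X,R)$, with pairs $r=Hx$ and $\mu\mathbf I\preceq H\preceq L\mathbf I$. Indeed, the Fourier series of $|\sin(\omega/2)|$ gives

$$\sigma=\frac4\pi\sum_{l\ge1}\frac{|1-\zeta^{-l}|^2}{4l^2-1}.$$

Each difference $\mathbf r[n]-\mathbf r[n-l]$ equals $H(\mathbf x[n]-\mathbf x[n-l])$ for some such $H$. Now apply Parseval's identity for each $l$.

**(I3)** For every integer $l$,

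$$\int\operatorname{Re}\big[\sigma^{-1}(1-\zeta^l)X^*R\big]\,d\omega=\pi\sum_n(\mathbf x[n]-\mathbf x[n-l])^T\mathbf r[n]\ge0.$$

To see the inequality, let $f_0(\mathbf x)=f(\mathbf x)-f(\mathbf 0)-\nabla f(\mathbf 0)^T\mathbf x$. By convexity, each term is at least $f_0(\mathbf x[n])-f_0(\mathbf x[n-l])$, and these differences sum to zero.

**Lemma 10.** Let $\gamma\mu\le\tilde L$. Let $\mathcal E_\omega$ be a Hermitian form on $\mathbb C^4$ whose coefficients are bounded and continuous in $\omega$. Extend it to vectors by summing over coordinates. Suppose that:

(i) $\mathcal E_\omega(Z)\ge0$ whenever $Z\in\mathbb C^4$ satisfies, for some $w\in[0,1]$,

$$(\zeta-w)X=-\gamma\sqrt\sigma\,wU,\qquad\sqrt\sigma\,(\zeta-w)Y=V(w)(\zeta-1)R;\tag{12}$$

(ii) for some $\varepsilon>0$, we have $\int\mathcal E_\omega(Z)\,d\omega\le-\varepsilon\|Z\|_2^2$ for all geometrically decaying $\mathbf x,\mathbf y$, and all costs and matrices $P[n]$ within the bounds of Assumption A.

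Then every trajectory of (6) tends to zero geometrically.

**Proof.** Constants $C$ may depend on $W$, $\gamma$, $\mathcal E$, and the bounds in Assumption A. They do not depend on the particular costs or matrices.

*Step 1 (an a priori bound).* Consider a trajectory that decays geometrically. Transforming (2) gives

$$(\zeta-W)\hat{\mathbf x}=-\gamma W\hat{\mathbf u}+\zeta\mathbf x[0],\qquad(\zeta-W)\hat{\mathbf y}=(\zeta-1)V\hat{\mathbf r}+\zeta\mathbf v[0].$$

A particular solution $Z_0$ of these equations is given by

$$\hat{\mathbf x}=\zeta(\zeta-W)^{-1}J_\perp\mathbf x[0],\qquad\hat{\mathbf r}=0,\qquad\hat{\mathbf u}=\zeta J\mathbf x[0]/\gamma,\qquad\hat{\mathbf y}=\zeta(\zeta-W)^{-1}\mathbf v[0].$$

Since $J\mathbf v[0]=0$, we have $\|Z_0\|_2\le C\|\mathbf e[0]\|$. In an orthonormal eigenbasis of $W$, each coordinate of $Z-Z_0$ satisfies (12). Therefore

$$0\le\int\mathcal E_\omega(Z-Z_0)\,d\omega\le-\varepsilon\|Z\|_2^2+C\|Z\|_2\|Z_0\|_2+C\|Z_0\|_2^2.$$

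It follows that $\mathbf y$ and $\mathbf u$ have $\ell^2$ norm at most $C\|\mathbf e[0]\|$. By (2), so does $J_\perp\mathbf x$. Strong convexity and $J\mathbf y=J\mathbf r$ give $\mu\|J\mathbf x\|\le\|J\mathbf y\|+L\|J_\perp\mathbf x\|$. Hence

$$\sum_{n\ge0}\|\mathbf e[n]\|^2\le C\|\mathbf e[0]\|^2.$$

Apply this bound from each starting time. The tail sums then contract by the factor $1-1/C$, so

$$\|\mathbf e[n]\|^2\le C(1-1/C)^n\|\mathbf e[0]\|^2.\tag{13}$$

*Step 2 (homotopy).* For $t\in[0,1]$, replace $\mathbf r$ in (6) by $(1-t)\mu\mathbf x+t\mathbf r$, and replace $P[n]$ by $(1-t)\mathbf I/\tilde L+tP[n]$. The bounds of Assumption A are preserved. Call $t$ *good* if all trajectories decay geometrically, for all admissible sequences $P[\cdot]$. The value $t=0$ is good, because it is a rescaled reference instance.

By (13), there is an $N$ such that $\|\mathbf e[N]\|\le\frac14\|\mathbf e[0]\|$ for every good $t$. The one-step maps are uniformly Lipschitz, and the maps for $t$ and $t'$ differ by at most $C|t-t'|\,\|\mathbf e\|$. Hence there is $\eta>0$, independent of the good value $t$, such that $\|\mathbf e[N]\|\le\frac12\|\mathbf e[0]\|$ for every $t'$ with $|t'-t|\le\eta$. Every such $t'$ is good. After finitely many steps, $t=1$ is good. ∎

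In both cases of the theorem, the step-size satisfies $\gamma\mu\le\tilde L$. It remains to construct the forms.

**Point (a):** Rescale so that $\mu L=\tilde\mu\tilde L=1$. Put

$$a_0=\frac2{\tilde\mu+\tilde L}=\sqrt{1-\tilde q^2},\qquad b_0=\frac2{\mu+L}=\sqrt{1-q^2}.$$

The hypothesis becomes $\gamma\le(a_0^2+b_0^2-1)/(6a_0b_0)$. Choose $a<a_0$ and $b<b_0$ so close to these values that $\theta\triangleq a^2+b^2-1>0$ and $\gamma\le3\theta/(16ab)$. Define

$$\mathcal E=a^2(|U|^2+|Y|^2)-2a\operatorname{Re}\bar YU+\gamma^{-1}\big[b^2(|X|^2+|R|^2)-2b\operatorname{Re}\bar RX\big].$$

We have $a_0(P^2+\mathbf I)\preceq2P$ and $b_0(H^2+\mathbf I)\preceq2H$. So (I1) and (I2) give condition (ii).

For condition (i), put

$$g_1=\frac{\sqrt{\gamma\sigma}\,w}{\zeta-w},\qquad g_2=\sqrt{\frac\gamma\sigma}\,\frac{V(w)(\zeta-1)}{\zeta-w},\qquad\ell=g_1g_2.$$

By (12), $X=-\sqrt\gamma\,g_1U$ and $Y=g_2R/\sqrt\gamma$. So $\mathcal E$ is a form in $(U,R/\sqrt\gamma)$. Its diagonal entries are positive, and its determinant is

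$$a^2b^2(1+|\ell|^2)-a^2(1-a^2)|g_2|^2-b^2(1-b^2)|g_1|^2+2ab\operatorname{Re}\ell.$$

We have $|g_1|^2\le|\ell|$ and, by (8), $|g_2|^2\le|\ell|+2\gamma$. Next,

$$\operatorname{Re}\big[(\zeta-1)(\bar\zeta-w)^2\big]=\tfrac12\sigma^2\big[(1-w)(3+w)-\sigma^2\big]\ge-\tfrac12\sigma^4.$$

Together with (8), this gives $\operatorname{Re}\ell\ge-8\gamma w/(1+w)^4\ge-\gamma$.

Finally, $a^2b^2\ge\theta$ and $a^2(1-a^2)\le ab$. The determinant is therefore at least

$$a^2b^2(1-|\ell|)^2+\theta(1+\theta)|\ell|-4ab\gamma\ \ge\ \tfrac34\theta-4ab\gamma\ \ge\ 0.$$

Lemma 10 applies. ∎

**Point (b):** By decreasing $\mu$ slightly, we may assume that $\kappa>1$. Rescale so that $\gamma=1$ and $\|P[n]-\mathbf I\|\le\tilde q$. Then $L\le1/16$. Put

$$K=4\kappa^{1/4},\qquad\lambda_0=\frac{K\mu}9\in(0,1),\qquad w_0=\frac{1-\lambda_0}{1+\lambda_0}.$$

We use the multiplier

$$\mathcal M=(\zeta-1)\frac{1-w_0\zeta}{\zeta-w_0}=w_0(1-\zeta)+(1-w_0^2)(1-w_0)\sum_{l\ge1}w_0^{l-1}(1-\zeta^{-l}),$$

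which has modulus $\sigma$. Define

$$\mathcal E=K\Big(\mu|X|^2+\frac{|R|^2}L-2\operatorname{Re}\bar XR\Big)-\operatorname{Re}\Big(\frac{\mathcal M}\sigma\bar XR\Big)+9K^2|U-Y|^2-\frac14|Y|^2.$$

Condition (ii) follows from three observations:

- The first group is handled by (I2), since $\mu\mathbf I+H^2/L-2H\preceq-(1-1/\kappa)H$.
- The second group has nonpositive integral, by (I3).
- The last two terms are handled by (I1), since $9K^2\tilde q^2<1/4$.

For condition (i), put

$$\chi=\frac{|\zeta-w|^2}\sigma,\qquad t=\tan\frac\omega2,\qquad\lambda=\frac{1-w}{1+w}.$$

Define $\beta\in(0,\pi]$ by

$$e^{\jmath\beta}=\frac{\zeta-w}{1-w\zeta}=\frac{\lambda+\jmath t}{\lambda-\jmath t},$$

and define $\beta_0$ in the same way from $w_0$. Let $\nu=w$ for NEXT and $\nu=1$ for SONATA. From (12),

$$|X|^2=\frac{w^2}\chi|U|^2,\qquad|R|^2\ge\chi|Y|^2,$$

$$\bar XR=\jmath\nu e^{\jmath(\beta+\omega/2)}\bar UY,\qquad\frac{\mathcal M}\sigma\bar XR=-\nu e^{\jmath(\omega+\beta-\beta_0)}\bar UY.$$

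Substitute $U=Y+E$, and use $|U|^2\ge|Y|^2-2|E||Y|$. By (8), $\omega\le2\pi\chi$. Dropping $\omega$ from the two angles therefore costs at most $(K+1)\omega\le K\chi/(2L)$ in the coefficient of $|Y|^2$. Also $\cos(\beta-\beta_0)\ge\cos\beta\cos\beta_0$. We obtain

$$\mathcal E\ge\big(\Psi-\tfrac14\big)|Y|^2-(2K+4)|E||Y|+9K^2|E|^2,\tag{14}$$

where

$$\Psi=\min\Big\{\frac{K\mu w^2}\chi,\frac32\Big\}+\frac{K\chi}{2L}+\nu\,\big(2K\sin\beta+\cos\beta\cos\beta_0\big).$$

We claim that $\Psi\ge1/2$. The last term of $\Psi$ is at least $-1$, so the claim holds if $K\chi\ge4L$.

Assume from now on that $\chi<4L/K\le1/16$. By (8), $1-w\le2\chi$ and $\sigma\le4\chi$. Hence $\nu\ge w\ge7/8$ and $\sigma\le1/4$. The identity $\chi=\frac12(1+w)^2\cos(\omega/2)\,(\lambda^2+t^2)/t$ then gives

$$\frac{\lambda^2+t^2}t\le\chi\le2\,\frac{\lambda^2+t^2}t.$$

If $\sin\beta\ge1/K$, then $\Psi\ge\nu\ge7/8$. Otherwise $|\cos\beta|\ge\sqrt{15}/4$, so $\frac35\nu|\cos\beta|\ge\frac12$. Since $\sin\beta=2\lambda t/(\lambda^2+t^2)$, we also have $t>K\lambda$ or $\lambda>Kt$. Three cases remain.

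- If $t>K\lambda$ and $t\ge2\lambda_0$, then $\cos\beta<0$ and $\cos\beta_0\le-3/5$. So $\Psi\ge1/2$.
- If $t>K\lambda$ and $t<2\lambda_0$, then $\chi\le17\lambda_0/4$. So $K\mu w^2/\chi\ge9\cdot\frac{49}{64}\cdot\frac4{17}>\frac32$, and $\Psi\ge\frac32-1$.
- If $\lambda>Kt$, then $K^2t\le\chi<4L/K$, so $t<K\mu/64<\lambda_0/2$. Thus $\cos\beta>0$ and $\cos\beta_0\ge3/5$, and $\Psi\ge1/2$.

This proves the claim. Since $2K+4\le3K$, inequality (14) gives $\mathcal E\ge\big(\frac12|Y|-3K|E|\big)^2\ge0$. Lemma 10 applies. ∎
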